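# Sharp Regret for Clustered Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the clustered bandit model of Bui, Johari, and Mannor, in which $M$ users of a few hidden types each interact with a system for $\tau$ rounds. Call a policy safe if it always meets the guarantee of per-user UCB up to logarithmic factors. We give a safe algorithm that needs no clustering subroutine and does not know the number of types. For i.i.d. types and $M\ge\mathrm{polylog}\,\tau$, its regret per user exceeds that of any safe policy by at most $O(\ln\ln\tau)$, under any order of arrival. The optimal regret is given to first order by a linear program, which moves from the Lai–Robbins constant to the known-parameter constant as $M$ grows from $1$ to $\tau$. For sequential arrivals and $M\ge\tau\,\mathrm{polylog}\,\tau$, the algorithm is within $o(1)$ per user of the optimal policy that knows the parameter set. When the types are equally likely, a variant achieves this after polylogarithmically many users.

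## I. INTRODUCTION

A multi-armed bandit algorithm that serves one user for $\tau$ rounds incurs regret of order $\ln\tau$, with a constant identified by Lai and Robbins [2]. An online service meets many users, and most of them resemble someone seen before. If the possible reward vectors are known, the constant drops to that of Agrawal, Teneketzis, and Anantharam [3], which is often zero. We ask how quickly a system can move from the first constant to the second as its users accumulate.

Bui, Johari, and Mannor [1] introduced *clustered bandits* to model this situation. Their main theorem bounds the regret of a scheme that explores uniformly on some pilot users, clusters them, and runs a UCB variant on everyone else. The theorem assumes an accurate clustering method and a known number of types. Its learning cost is linear in $\tau$, and its per-user term is not optimal. Removing knowledge of the number of types is posed there as an open direction.

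We show that estimating the common types is cheap. What limits the system is the possibility that the next user is unlike all the earlier ones. A system with $M$ users can afford to lose roughly $M$ on such a user, and little more. The clustered problem therefore reduces to a single-user Bayesian problem whose worst-case regret is capped at about $M$.

The paper makes three contributions. *First*, we prove this reduction in both directions, with an error of $O(\ln\ln\tau)$ per user. *Second*, we solve the single-user problem to first order. For a generic parameter set, the optimal regret per user is the average Lai–Robbins constant times $\max\{0,\ln(\tau/M)\}$, up to $o(\ln\tau)$. *Third*, in the exact setting of [1], we replace the per-user term by the optimal one plus $o(1)$, and reduce the learning cost to a power of $\ln\tau$.

## II. PROBLEM FORMULATION

There are $M$ users, $K\ge2$ arms, and a parameter set $\Theta=\{\theta_1,\dots,\theta_N\}$ of distinct vectors in $(0,1)^K$. Pulling arm $a$ for a user of type $x$ yields an independent Bernoulli reward of mean $\theta_x(a)$. As in [1], each type has a unique best arm $a_x^*$, of mean $\theta_x^*$, and

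$$B(x):=\{z:\theta_z(a_x^*)=\theta_x^*,\ a_z^*\ne a_x^*\}.$$

Fix $\gamma>0$ such that all entries of $\Theta$ lie in $[\gamma,1-\gamma]$ and unequal entries differ by at least $\gamma$. This parameter plays the role of $\epsilon^*$ in [1]. There are at most $1/\gamma$ distinct entries, so $N\le\gamma^{-K}$.

For $\lambda\in[0,1]^K$, let $\Delta_\lambda(a)=\max_b\lambda(b)-\lambda(a)$, and write $\Delta_x=\Delta_{\theta_x}$. Let $\mathrm{gap}(\lambda)$ be the difference between the two largest coordinates of $\lambda$.

Each user appears in $\tau$ rounds, in an order fixed in advance. Arrivals are *sequential* if each user leaves before the next one comes. The system knows $K$ and $\tau$ and sees the current user's ID. It does not know $M$, $N$, $\gamma$, or $\Theta$. If user $u$ has mean vector $\lambda_u$, the regret is

$$\mathbb E[\mathsf{Reg}]=\mathbb E\sum_{t=1}^{M\tau}\Delta_{\lambda_{u^t}}(a^t),$$

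where $u^t$ and $a^t$ are the user and the arm at time $t$.

Throughout, $\ell:=\ln\tau$. The letter $C$ denotes constants that depend only on $K$, $\gamma$, and the exponents $\kappa$ and $s$ where these appear. All statements are for $\tau\ge\tau_0$, where $\tau_0$ has the same dependence. In particular, they are uniform in $M$ and in the frequencies of the types.

By [4, Theorem 1], the regret of UCB1 in $n\ge3$ rounds is at most

$$13K\ln n/\mathrm{gap}(\lambda).\tag{1}$$

Sharing data among users should not do much worse than this baseline. For $\kappa\ge0$, we call a policy *$\kappa$-safe* if

$$\mathbb E[\mathsf{Reg}]\le\ell^{\kappa}\sum_{u=1}^M\frac1{\mathrm{gap}(\lambda_u)}\tag{2}$$

for all vectors $\lambda_1,\dots,\lambda_M$ with positive gaps. Running UCB1 separately for each user is $2$-safe.

*A. Discussion of existing solutions*

Theorem 3 of [1] treats sequential arrivals with i.i.d. uniform types. Its bound has three terms:

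- a term of order $M_0\tau$ for the $M_0$ pilot users;
- a term of order $g\,M\tau$, where $g$ is the assumed failure probability of clustering;
- for each later user, the regret of a known-parameter algorithm called UCB-KT($2\delta$).

The closest later work is that of Azar, Lazaric, and Brunskill [5]. They estimate the types by a tensor method, which requires linearly independent mean vectors. They obtain UCB-type logarithmic bounds that are never worse than those of UCB, the property that (2) formalizes. Maillard and Mannor [6] give logarithmic bounds under several kinds of prior knowledge. Neither work identifies the optimal constant for an unknown parameter set and a growing population.

Other work seeks bounds that are polynomial in the horizon. For randomly arriving users, this line [7], [8], [9] has reached the minimax rate $\tilde O(\sqrt{N(M+K)T})$ over $T$ rounds [10], a bound of order at least $\sqrt\tau$ per user. Azizi et al. [11] obtain bounds that also grow polynomially in $\tau$ for sequential arrivals. Kwon et al. [12] learn a near-optimal single-user policy without any separation, from $\mathrm{poly}(K)+\mathrm{poly}(N,\tau)^{\min(N,\tau)}$ users. These results cover small gaps and short sessions, which ours do not.

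The theory of structured bandits [13], [14] gives exact constants for a fixed problem as the horizon grows, which here means a fixed $M$. To our knowledge, no earlier result is sharp when $M$ grows with $\tau$.

*B. Our approach*

We learn a single-user policy directly and never form clusters. We first show that any policy can be compressed into one that decides after polylogarithmically many pulls. One inexpensive pilot user then evaluates all compressed policies at once, to a small relative error. Finally, we run exponential weights over the compressed policies whose worst-case regret the current population can afford.

Several ingredients are classical. Competing with the best rule for the empirical distribution of types is Robbins's compound decision problem [15]. Minimizing Bayes risk under a cap on the maximum risk is due to Hodges and Lehmann [16], and Lattimore [17] studies a related tradeoff for bandits. The weights are those of Hedge [18], with label-efficient sampling as in [19].

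## III. DETOUR: A SINGLE USER WITH A CAP ON THE WORST-CASE REGRET

Let $R(\lambda,\pi)$ be the regret over $\tau$ rounds of a possibly randomized single-user policy $\pi$. We say that $\pi$ has *cap* $H$ if $R(\lambda,\pi)\le H/\mathrm{gap}(\lambda)$ for every $\lambda\in[0,1]^K$ with positive gap. For a distribution $w$ on the types, define

$$V(w,H):=\inf\Big\{\sum_xw_xR(\theta_x,\pi):\ \pi\text{ has cap }H\Big\}.$$

Thus $V(w,\infty)$ is the optimal regret for one user when $\Theta$ and $w$ are known. The function $V$ is concave in $w$ and nonincreasing in $H$. By (1), $V(w,H)\le C\ell$ whenever $H\ge\ell^2$.

*A. Short policies*

Let $L:=\lceil\ell^4\rceil$. A *short policy* begins with a test phase in which each arm is pulled at most $2L^3$ times. It then either *commits* to one arm for the rest of the session or *hands over* to a fresh copy of UCB1.

Its *cost* under $\lambda$ is the sum of $\Delta_\lambda$ over the test pulls, plus $\tau\Delta_\lambda(a)$ if it commits to $a$, plus $\ell^2$ if it hands over. The cost is at most $2\tau$. Writing $S(\lambda,\pi)$ for its expectation, (1) gives

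$$R(\lambda,\pi)\le S(\lambda,\pi)+\frac{13K\ell}{\mathrm{gap}(\lambda)},\qquad R(\theta_x,\pi)\le S(\theta_x,\pi).\tag{3}$$

*Theorem 1 (Compression):* Let $\pi$ be any single-user policy.

(a) There is a short policy $\pi'$ such that, for all $x$,
$$S(\theta_x,\pi')\le(1+C\ell^{-2})R(\theta_x,\pi)+1/\tau.$$

(b) If $\pi$ has cap $H$ and $s\ge1$, there is a short policy $\pi'$ such that, for all $x$ and all $\lambda\in[0,1]^K$,
$$S(\theta_x,\pi')\le(1+C\ell^{-2})R(\theta_x,\pi)+C\ln\ell,\qquad S(\lambda,\pi')\le L^4(1+H\ell^{-s}).$$

Appendix A contains the proof. Once an arm has been pulled $L$ times, its mean is almost certainly known, because $\Theta$ is finite. Its later rewards can then be simulated, so the rest of $\pi$ can be played out in advance. The delicate point is to preserve the cap on vectors outside $\Theta$, for which the simulation is wrong.

*B. The value of the capped problem*

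Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Define $\Phi_x(w,H)$ as the minimum of $\sum_{a\ne a_x^*}n_a\Delta_x(a)$ over $n\ge0$, subject to

$$n_a\,\mathrm{kl}(\theta_x(a),\theta_x^*)\ge\ln(\tau/H)\qquad\text{for all }a\ne a_x^*,\tag{4}$$

$$\sum_{a\ne a_x^*}n_a\,\mathrm{kl}(\theta_x(a),\theta_z(a))\ge\ln(\tau w_z)\qquad\text{for all }z\in B(x).\tag{5}$$

Here $\ln0=-\infty$. Put $\Phi(w,H):=\sum_xw_x\Phi_x(w,H)$.

*Theorem 2 (Value of the capped problem):* For every $w$ and every $H\in[\ell^3,\infty]$,

$$\Phi(w,H)-C\ln\ell\ \le\ V(w,H)\ \le\ \Phi(w,H)+C\sqrt{\ell\ln\ell}.$$

Appendix B contains the proof. The constraints (4) are those of [2], relaxed by the cap. The constraints (5) are those of [3], relaxed for rare types.

## IV. ALGORITHMS FOR CLUSTERED BANDITS

Both algorithms search a finite set of short policies that does not depend on $\Theta$. Let $D:=(K+1)(2L^3+1)^{2K}$. The following lemma is proved in Appendix C.

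*Lemma 1:* For every $h\ge\ell^2$ there is a set $\Pi(h)$ of short policies, with $\ln|\Pi(h)|\le4D\ell$, such that:

- every member satisfies $\sup_\lambda S(\lambda,\pi)\le h$;
- the policy that hands over immediately is a member;
- for every short $\pi'$ with $\sup_\lambda S(\lambda,\pi')\le h$, some member $\pi''$ has $\sup_\lambda|S(\lambda,\pi')-S(\lambda,\pi'')|\le1/\tau$.

For a *pilot user*, the system pulls each arm $L^9$ times, records the vector $y$ of empirical means, and then runs UCB1. The pilot gives each short policy the score

$$\hat S(y,\pi):=\sup\{S(\lambda,\pi):\lambda\in[0,1]^K,\ \|\lambda-y\|_\infty\le L^{-4}\}.$$

*A. Pilot-Hedge*

Let $q:=L^{-10}$ and $G:=12DL^{10}\ell^5$. For $m=1,2,4,\dots$, users $m,\dots,2m-1$ form an epoch. At the start of the epoch, set $h=\max\{\ell^2,m/G\}$ and give every policy in $\Pi(h)$ weight one. Each user is then served as follows.

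- With probability $q$, the user is a pilot. The weight of each $\pi$ is multiplied by $\exp(-\ell^{-2}\hat S(y,\pi)/h)$.
- Otherwise, the user is served by a policy drawn in proportion to the weights.

If arrivals are not sequential, every user begins with a warm-up of $KL^9$ rounds. Pilots collect their samples during the warm-up, and the other users are served by UCB1. Users are numbered in the order in which they finish it, and the update or the draw takes place at that moment. This numbering is determined by the arrival order alone.

*B. Pilots-First*

This variant is meant for the setting of [1], where no type is rare. The first $L^2$ users are pilots. Every later user is served by the member of $\Pi(2\tau)$ with the smallest total score.

## V. NUMERICAL EXAMPLES

The next section shows that $\Phi(w,M)$ is the optimal regret per user among safe policies, to first order. We evaluate it here for the two parameter sets used in [1]. Take fixed positive frequencies and $M=\tau^\beta$ with $0<\beta\le1$.

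For $\Theta=\{(0.6,0.5,0.5,0.5),(0.5,0.6,0.5,0.5)\}$, both sets $B(x)$ are empty, and $\Phi\approx14.7(1-\beta)\ln\tau$. Thus $\sqrt\tau$ users remove half of the Lai–Robbins regret, and $\tau^{1-o(1)}$ users are needed to remove all of it.

In the 21-arm example, type $0$ has one arm of mean $0.55$ and twenty of mean $0.5$. Each other type raises one of those twenty to $0.6$. Here

$$\Phi_0\approx\max\{199(1-\beta),\,49\}\ln\tau,$$

so type $0$ reaches the constant of [3] at $\beta\approx0.75$. The UCB-KT bound for this type is $3200\ln\tau$ plus a constant.

## VI. THEORETICAL ANALYSIS

Let $c:=24K+66$.

*Theorem 3 (Upper bound for Pilot-Hedge):* Consider any arrival order.

(a) Pilot-Hedge is $3$-safe.

(b) Let the users have arbitrary types in $\Theta$, with empirical distribution $w$. If $M\ge\ell^c$, then for every $\kappa\ge0$,
$$\mathbb E[\mathsf{Reg}]\le M\big(V(w,M\ell^\kappa)+C\ln\ell\big).$$

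(c) If in addition arrivals are sequential and $M\ge\tau\ell^c$, then
$$\mathbb E[\mathsf{Reg}]\le M\big(V(w,\infty)+C/\ell\big).$$

Appendix D contains the proof. Since $V$ is concave in $w$, parts (b) and (c) also hold when the types are drawn i.i.d. from $w$.

*Theorem 4 (Lower bound):* Let the types be i.i.d. from $w$, and consider any arrival order. Every policy has $\mathbb E[\mathsf{Reg}]\ge MV(w,\infty)$. Every $\kappa$-safe policy has

$$\mathbb E[\mathsf{Reg}]\ge MV(w,M\ell^{\kappa+1}).$$

*Proof:* From the given policy, build a single-user policy $\pi$. It assigns the real user a uniformly random ID and simulates the other $M-1$ users with i.i.d. types from $w$. Then $\sum_xw_xR(\theta_x,\pi)=\mathbb E[\mathsf{Reg}]/M$, which proves the first claim.

The real user's regret is at most that of the whole population. For a safe policy, (2) therefore gives

$$R(\lambda,\pi)\le\ell^\kappa\Big(\frac{M-1}{\gamma}+\frac1{\mathrm{gap}(\lambda)}\Big)\le\frac{M\ell^{\kappa+1}}{\mathrm{gap}(\lambda)}.$$

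Hence $\pi$ has cap $M\ell^{\kappa+1}$. ∎

The proof uses (2) only for populations with at most $N+1$ distinct vectors. The lower bound thus applies even to a policy that is given $\Theta$ and $w$ but must allow for one more type.

*Corollary 1 (Optimal regret):* Let the types be i.i.d. from $w$, let $M\ge\ell^c$, and let $\phi$ be any $\kappa$-safe policy. Under any arrival order,

$$\mathbb E[\mathsf{Reg}]_{\text{Pilot-Hedge}}\le\mathbb E[\mathsf{Reg}]_\phi+CM\ln\ln\tau.$$

Moreover,

$$\mathbb E[\mathsf{Reg}]_\phi\ge M\big(\Phi(w,M)-C\ln\ell\big),\qquad\mathbb E[\mathsf{Reg}]_{\text{Pilot-Hedge}}\le M\big(\Phi(w,M)+C\sqrt{\ell\ln\ell}\big).$$

*Proof:* The first inequality combines Theorem 4 with Theorem 3(b) for the exponent $\kappa+1$. For the second, use Theorem 4, the monotonicity of $V$, and Theorem 2 with $H=M\ell^{\kappa+3}$. Replacing this $H$ by $M$ changes $\Phi$ by at most $C\ln\ell$, as noted at the start of Appendix B. The third follows from Theorem 3(b) with $\kappa=0$ and Theorem 2. ∎

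The lower bound for $\phi$ holds for all $M\ge1$. For $M<\ell^c$ it equals the Lai–Robbins bound to first order, so in that range treating the users separately is already first-order optimal.

Finally, we return to the hypotheses of [1, Theorem 3]. They exclude rare types, so no cap is needed.

*Theorem 5 (Upper bound for Pilots-First):* Let arrivals be sequential, with types i.i.d. from the uniform distribution $w$. Then Pilots-First satisfies

$$\mathbb E[\mathsf{Reg}]\le M\big(V(w,\infty)+C/\ell\big)+C\ell^{44}.$$

Appendix E contains the proof. The quantity $V(w,\infty)$ is at most the average regret of UCB-KT($2\delta$), and by Theorem 4 no policy can improve on it. The clustering assumption of [1] and its two terms linear in $\tau$ have disappeared.

These results concern long sessions. The constants and exponents are large and have not been optimized, and the algorithms enumerate $\exp(\mathrm{polylog}\,\tau)$ policies. We leave open whether a practical algorithm can have the same guarantees.

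## APPENDIX

### A. Proof of Theorem 1

Define $\pi'$ as follows. Step 4 is used only for part (b), with $n=\lceil8s\gamma^{-2}\ln\ell\rceil$. For part (a), put $n=0$.

1. Run $\pi$, carrying out its requests, until some arm $a$ has been pulled $L$ times. Let $v$ be the entry of $\Theta$ nearest to the empirical mean of $a$.
2. Continue $\pi$ until it has made $\tau$ requests in all. Answer requests for $a$ with simulated Bernoulli($v$) rewards, which use no real rounds, and carry out the other requests. If a second arm reaches $L$ pulls, hand over.
3. Pull $a$ another $L^3$ times. If the mean of these pulls differs from $v$ by more than $1/L$, hand over.
4. Pull every other arm $n$ more times. If any of these new means exceeds $v-\gamma/2$, hand over.
5. Commit to $a$.

This policy is short.

*Cost under $\theta_x$.* Except with probability $2Ke^{-\gamma^2L/2}$, the first $L$ rewards of every arm have a mean at distance less than $\gamma/2$ from the truth. On this event $v=\theta_x(a)$, so Steps 1–2 can be coupled to agree with a real run of $\pi$. Let $\rho$ be the sum of $\Delta_x$ over that complete run. There are three cases.

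- A second arm reaches $L$ pulls. One of the two arms is suboptimal, so $\rho\ge\gamma L$. The cost is at most $\rho+\ell^2\le(1+C\ell^{-2})\rho$.
- No second arm does, and $a\ne a_x^*$. Then $\pi$ pulls $a$ at least $\tau-KL$ times, so $\rho\ge\gamma\tau/2$. The cost is at most $\rho+3L^3+Kn\le(1+C\ell^{-2})\rho+Kn$.
- No second arm does, and $a=a_x^*$. The cost is at most $\rho+Kn$, plus $\ell^2$ if Step 3 or Step 4 hands over. By Hoeffding's inequality, these events have probability at most $2e^{-2L}$ and $K\ell^{-4s}$, respectively.

Taking expectations, and bounding the cost by $2\tau$ on the exceptional event, proves (a) and the first inequality of (b).

*Cost under an arbitrary $\lambda$.* Fix an arm $a$ with $\Delta_\lambda(a)>0$ and an entry $v$. We bound the probability of committing with this pair. If $|\lambda(a)-v|>2/L$, then Step 3 is passed with probability at most $e^{-2L}$.

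Suppose instead that $|\lambda(a)-v|\le2/L$. Let $b$ be a best arm of $\lambda$, put $\zeta=3/(\gamma L)$, and define

$$\lambda'(a)=v,\qquad\lambda'(b)=(1-\zeta)\lambda(b)+\zeta,\qquad\lambda'(j)=(1-\zeta)\lambda(j)\quad(j\ne a,b).$$

Then $\lambda'(b)-\lambda'(j)\ge\zeta$ for $j\ne a,b$, and $\lambda'(b)\ge v+\zeta\gamma-2/L=v+1/L$. So $b$ is the best arm of $\lambda'$, and $\mathrm{gap}(\lambda')\ge1/L$. Also, each outcome of each arm is at least $1-\zeta$ times as likely under $\lambda'$ as under $\lambda$. For arm $a$, this uses $v\in[\gamma,1-\gamma]$.

Let $E$ be the event that $\pi'$ reaches Step 3 with the pair $(a,v)$. It depends on at most $KL$ real rewards, so

$$\mathbb P_\lambda(E)\le(1-\zeta)^{-KL}\,\mathbb P_{\lambda'}(E)\le C\,\mathbb P_{\lambda'}(E).$$

Under $\lambda'$, the rewards simulated for this pair have the correct distribution. Hence $\mathbb P_{\lambda'}(E)$ is at most the probability that a real run of $\pi$ under $\lambda'$ pulls $a$ at least $\tau-KL\ge\tau/2$ times. Each such pull loses at least $1/L$, and the cap gives $R(\lambda',\pi)\le HL$. Therefore $\mathbb P_{\lambda'}(E)\le2HL^2/\tau$.

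Finally, $\lambda(b)\ge v-\gamma/4$. Given $E$, Step 4 is therefore passed with probability at most $e^{-n\gamma^2/8}\le\ell^{-s}$. Summing over the at most $K/\gamma$ pairs $(a,v)$ gives

$$S(\lambda,\pi')\le2KL^3+\ell^2+1+CHL^2\ell^{-s}\le L^4(1+H\ell^{-s}).\qquad∎$$

### B. Proof of Theorem 2

By Pinsker's inequality, each constraint in (4)–(5) has a coefficient of at least $2\gamma^2$; in (5), take $a=a_z^*$. Adding $d/(2\gamma^2)$ to all coordinates thus raises every left side by at least $d$. Consequently, changing the right sides by at most $d$ changes $\Phi_x$ by at most $Cd$. All right sides are at most $\ell$, so $\Phi_x\le C\ell$, and optimal solutions have coordinates at most $C\ell$.

*Lower bound.* Let $\pi$ have cap $H$, with $\sum_zw_zR(\theta_z,\pi)\le V(w,H)+1\le C\ell$. Types with $w_x<1/\ell$ contribute at most $C$ to $\Phi$, so fix $x$ with $w_x\ge1/\ell$.

Let $n_a$ be the expected number of pulls of $a$ under $\theta_x$. Let $E$ be the event that $a_x^*$ is pulled more than $\tau/2$ times. Since $R(\theta_x,\pi)\le C\ell^2$, we have $\mathbb P_{\theta_x}(E)\ge1-C\ell^2/\tau$. The change-of-measure inequality [20] states that, for every $\lambda$,

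$$\sum_an_a\,\mathrm{kl}(\theta_x(a),\lambda(a))\ge\mathrm{kl}\big(\mathbb P_{\theta_x}(E),\mathbb P_\lambda(E)\big)\ge\mathbb P_{\theta_x}(E)\ln\frac1{\mathbb P_\lambda(E)}-\ln2.\tag{6}$$

First take $\lambda=\theta_z$, where $z\in B(x)$ and $w_z>0$. Then $\mathbb P_\lambda(E)\le2R(\theta_z,\pi)/(\gamma\tau)\le C\ell/(\tau w_z)$. The term $a=a_x^*$ in (6) vanishes, so (5) holds up to an additive $C\ln\ell$.

Next let $\lambda$ be $\theta_x$ with one arm $a\ne a_x^*$ raised to $\theta_x^*+1/\ell$. The cap gives $R(\lambda,\pi)\le H\ell$, so $\mathbb P_\lambda(E)\le2H\ell^2/\tau$. Also,

$$\mathrm{kl}(\theta_x(a),\theta_x^*+1/\ell)\le(1+C/\ell)\,\mathrm{kl}(\theta_x(a),\theta_x^*).$$

By (6), constraint (4) also holds up to an additive $C\ln\ell$. Hence $R(\theta_x,\pi)\ge\Phi_x-C\ln\ell$. Averaging over $x$ proves the lower bound.

*Upper bound.* We use a policy that guesses and then verifies, in the manner of [14]. Let $r=\sqrt{\ell\ln\ell}$, let $n^x$ attain $\Phi_x$, and let $A$ be a large constant.

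1. Pull each arm $\lceil r\rceil$ times. Let $x$ be the type nearest to the empirical vector in the maximum norm.
2. Pull $a_x^*$ another $\lceil\ell^2\rceil$ times, and give it tolerance $\eta=\ell^{-1/2}$. Pull each other arm $a$ another $m_a=\lceil n_a^x+Ar\rceil$ times, and give it tolerance $\eta_a=\sqrt{(\ln\ell)/m_a}$.
3. An arm $a$ *passes* if its mean in Step 2 is within its tolerance of $\theta_x(a)$. Commit to $a_x^*$ if all arms pass. Otherwise, run UCB1.

Steps 1–2 take at most $2\ell^2$ rounds. Fix the guess $x$, an arm $a\ne a_x^*$, and an entry $p\ne\theta_x(a)$. Suppose that the true mean of $a$ is $p$, or that $p=\theta_x^*$ and the true mean is at least $p-2\eta$. The function $\mathrm{kl}$ is Lipschitz on $[\gamma/2,1-\gamma/2]^2$. Moreover, $m_a(\eta_a+\eta)\le Cr$, with $C$ independent of $A$ once $Ar\le\ell$. For $A$ large enough, Chernoff's bound gives

$$\mathbb P(a\text{ passes})\le e^{-m_a\mathrm{kl}(\theta_x(a),p)+Cr}\le e^{-n_a^x\mathrm{kl}(\theta_x(a),p)-1}.\tag{7}$$

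To check the cap, suppose that $a_x^*$ is suboptimal under $\lambda$. If $|\lambda(a_x^*)-\theta_x^*|>2\eta$, then $a_x^*$ passes with probability at most $\tau^{-2}$. Otherwise, a best arm of $\lambda$ has mean at least $\theta_x^*-2\eta$. By (7) and (4), that arm passes with probability at most $H/(e\tau)$. Since $H\ge\ell^3$,

$$R(\lambda,\pi)\le2\ell^2+1+\frac He+\frac{13K\ell}{\mathrm{gap}(\lambda)}\le\frac H{\mathrm{gap}(\lambda)}.$$

Now let the true type be $z$, with $w_z>0$. If $x=z$, some arm fails with probability at most $2K\ell^{-2}$, so the conditional regret is at most $\Phi_z+Cr$.

The event $x\ne z$ has probability at most $2Ke^{-\gamma^2r/2}\le\ell^{-2}$. On this event, Steps 1–2 and UCB1 contribute at most $C$ to the expected regret. A commitment loses only if $a_x^*\ne a_z^*$. Its conditional probability is then at most $\tau^{-2}$ if $z\notin B(x)$. If $z\in B(x)$, multiply (7) over the arms on which $\theta_x$ and $\theta_z$ differ; by (5), the probability is at most $1/(\tau w_z)$. Thus

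$$R(\theta_z,\pi)\le\Phi_z+Cr+1/w_z.$$

Averaging over $z$ gives $V(w,H)\le\Phi(w,H)+Cr+N$. ∎

### C. Proof of Lemma 1

The *outcome* $o$ of a test phase consists of the number $n_a$ of pulls and the number $k_a$ of successes of each arm, together with the final decision. There are at most $D$ outcomes, and the cost is a function of $o$ and $\lambda$.

Draw the rewards of each arm in advance. The event that the test ends with counts $(n_a)$ and a given decision depends only on the policy's randomization and on the first $n_a$ rewards of each arm $a$. Given their sums $(k_a)$, the distribution of these rewards does not depend on $\lambda$. Hence

$$\mathbb P_\lambda(o)=f_\pi(o)\prod_a\binom{n_a}{k_a}\lambda(a)^{k_a}(1-\lambda(a))^{n_a-k_a},$$

where $f_\pi(o)\in[0,1]$ does not depend on $\lambda$. It follows that

$$|S(\lambda,\pi')-S(\lambda,\pi'')|\le2\tau D\,\|f_{\pi'}-f_{\pi''}\|_\infty.$$

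Partition $[0,1]^D$ into cubes of side $1/(2\tau^2D)$. From each cube, choose one short policy with $\sup_\lambda S\le h$ whose vector $f_\pi$ lies in that cube, if there is one. Add the policy that hands over immediately. The resulting set has at most $(2\tau^2D)^D+1\le\tau^{4D}$ members. ∎

### D. Proof of Theorem 3

We first control the scores. Call a pilot with mean vector $\lambda_u$ *accurate* if $\|y-\lambda_u\|_\infty\le L^{-4}$. A pilot fails to be accurate with probability at most $2Ke^{-2L}\le\tau^{-3}$.

*Lemma 2:* If the pilot is accurate, then $S(\lambda_u,\pi)\le\hat S(y,\pi)$ for every short $\pi$. If also $\lambda_u\in\Theta$, then $\hat S(y,\pi)\le(1+C/L)S(\lambda_u,\pi)$.

*Proof:* The first claim follows from the definition. For the second, let $\|\lambda-\lambda_u\|_\infty\le2L^{-4}$. The two vectors have the same best arm, so $\Delta_\lambda\le(1+4L^{-4}/\gamma)\Delta_{\lambda_u}$. The likelihood ratio of any test history is at most $(1+2L^{-4}/\gamma)^{2KL^3}\le1+C/L$. Since costs are nonnegative, the claim follows. ∎

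*One epoch.* Allow arbitrary vectors $\lambda_u$ for now. Let $p_u$ be the normalized weights when user $u$ is served, and let $\pi_u$ be drawn from $p_u$. Let $y_u$ be the estimate that $u$ would produce as a pilot. Put

$$z_u(\pi)=\mathbf 1\{u\text{ is a pilot}\}\,\hat S(y_u,\pi)\in[0,h].$$

With $\varepsilon=\ell^{-2}$, the Hedge bound [18, Theorem 2] states that, for every $\pi\in\Pi(h)$,

$$\sum_u\langle p_u,z_u\rangle\le\frac{\varepsilon\sum_uz_u(\pi)+h\ln|\Pi(h)|}{1-e^{-\varepsilon}}\le(1+\varepsilon)\sum_uz_u(\pi)+\frac{8hD\ell}{\varepsilon}.$$

The sums run over the users of the epoch. The vector $z_u$ is independent of $p_u$, and Lemma 2 gives $\mathbb Ez_u(\pi)\ge q(1-\tau^{-3})S(\lambda_u,\pi)$. Taking expectations and dividing by $q(1-\tau^{-3})$,

$$\sum_u\mathbb ES(\lambda_u,\pi_u)\le(1+2\ell^{-2})\sum_u\mathbb E\hat S(y_u,\pi)+hG\ell^{-2}.\tag{8}$$

In particular, every epoch satisfies

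$$\sum_u\mathbb ES(\lambda_u,\pi_u)\le3m\ell^2.\tag{9}$$

If $h=\ell^2$, this holds because $S\le h$ on $\Pi(h)$. Otherwise $hG=m$, and we apply (8) to the policy that hands over immediately, whose score is always $\ell^2$.

*Part (a).* The values of $m$ over all epochs sum to at most $2M$. Pilot sampling costs at most $qKL^9=K/L$ per user in expectation. Each user has at most two runs of UCB1. By (1), (3), and (9),

$$\mathbb E[\mathsf{Reg}]\le6M\ell^2+\frac{MK}L+\sum_u\frac{26K\ell}{\mathrm{gap}(\lambda_u)}\le\ell^3\sum_u\frac1{\mathrm{gap}(\lambda_u)}.$$

The threshold $\tau_0$ needed for this part depends only on $K$.

*Parts (b) and (c).* For (b), take a policy with cap $M\ell^\kappa$ that attains $V(w,M\ell^\kappa)$ to within $1/\ell$, and apply Theorem 1(b) with $s=\kappa+c$. For (c), take a policy that attains $V(w,\infty)$ to within $1/\ell$, and apply Theorem 1(a). Since $V\le C\ell$ in both cases, the resulting short policy $\pi'$ satisfies

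$$\sum_xw_xS(\theta_x,\pi')\le W:=\begin{cases}V(w,M\ell^\kappa)+C\ln\ell&\text{in (b)},\\V(w,\infty)+C/\ell&\text{in (c)}.\end{cases}$$

In both cases $\sup_\lambda S(\lambda,\pi')\le2L^4M\ell^{-c}$. In (b) this follows from Theorem 1(b) and $M\ge\ell^c$. In (c) it follows from $S\le2\tau$ and $M\ge\tau\ell^c$.

The choice of $c$ ensures that $\ell^c\ge2L^4\ell^4G$. In every epoch with $m\ge M\ell^{-4}$, we therefore have $h=m/G\ge\sup_\lambda S(\lambda,\pi')$. Lemma 1 supplies a member $\pi''\in\Pi(h)$ that approximates $\pi'$, and Lemma 2 gives

$$\mathbb E\hat S(y_u,\pi'')\le(1+C/L)S(\lambda_u,\pi')+C/\tau.$$

By (8), these epochs contribute at most $(1+C\ell^{-2})MW+CM\ell^{-2}$ to $\sum_u\mathbb ES(\lambda_u,\pi_u)$. By (9), the earlier epochs contribute at most $6M\ell^{-2}$. By (3), this sum bounds the regret of the non-pilot users outside the warm-up.

Pilots contribute at most $Mq(KL^9+C\ell)\le CM/L$. Since $W\le C\ell$, the total is at most $M(W+C/\ell)$. This proves (c), and (b) for sequential arrivals. For other arrival orders, the warm-up adds at most $13K\ln(KL^9)/\gamma\le C\ln\ell$ per user, which completes (b). ∎

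### E. Proof of Theorem 5

The pilots incur regret at most $L^2(KL^9+C\ell)\le C\ell^{44}$. Consider the event that all pilots are accurate and that every type has a frequency in $[(1-\ell^{-2})/N,(1+\ell^{-2})/N]$ among them. By Hoeffding's inequality, it fails with probability at most

$$L^2\tau^{-3}+2N\exp\big(-2L^2/(N^2\ell^4)\big)\le\tau^{-2}.$$

Its failure therefore contributes at most $M/\tau$ to the regret.

On this event, Lemma 2 shows that the average score of every short policy $\pi$ is within a factor $1\pm C\ell^{-2}$ of $\sum_xw_xS(\theta_x,\pi)$. By Theorem 1(a) and Lemma 1, the latter quantity is at most $V(w,\infty)+C/\ell$ for some member of $\Pi(2\tau)$. The selected policy $\hat\pi$ thus satisfies

$$\sum_xw_xS(\theta_x,\hat\pi)\le(1+C\ell^{-2})\big(V(w,\infty)+C/\ell\big)\le V(w,\infty)+C/\ell.$$

Later users are independent of the pilots, so (3) completes the proof. ∎
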